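# Telling Complete from Private Information in Entry Games with Thin-Tailed Shocks: Three Firms Suffice and Two Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wei and Jiang (2021) train a neural net to recognize whether entry decisions come from a game of complete or private information. They attribute its success to regret: only privately informed firms overcrowd a market. We ask whether this signal survives when markets also differ in an unobserved way and no shock distribution is known. We study symmetric firms with additive, independent market and firm shocks. They play a pure-strategy equilibrium under complete information and the symmetric equilibrium under private information. The researcher sees only the number of entrants and one market covariate with full support. Suppose the entry probability has a thin tail in unprofitable markets. With three or more firms and a linear competitive effect $\delta$, an explicit functional of the data equals $\delta\log(4/3)$ under complete information and zero under private information. If the other tail is also thin, the two structures are separated under any nonconstant monotone competitive effect. With two firms, or with a bounded covariate, we construct games of the two kinds that produce identical data. Finally, in Wei and Jiang's own design, almost every private-information game has a complete-information twin that matches the population values of all 49 inputs of their net.

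**Keywords**: market entry, information structure, unobserved heterogeneity, nonparametric identification, neural net estimator.

# 1 Introduction

An empirical model of entry has to specify what firms know. In one tradition, firms see each other's profit shocks (Bresnahan and Reiss, 1991; Berry, 1992). In another, each firm sees only its own (Seim, 2006). The choice affects both estimates and counterfactuals, so one would like the data to make it.

Wei and Jiang (2021, Section 3.4) give this task to their Neural Net Estimator (NNE). The net is mostly right, and it is more confident when competition is strong. Their explanation is that privately informed firms can enter and then regret it, so crowded markets point to private information. Their design, however, has normal firm shocks and no unobserved market shock. A market can also be crowded because it is better than it looks to the researcher. This paper asks whether regret can be told apart from unobserved market quality when the distributions of both kinds of shock are unknown.

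The answer depends on the number of firms. Let $N$ be the number of entrants and $t$ a market covariate with full support. An entrant earns

$$t+\xi+\varepsilon_i-\delta N,$$

where $\xi$ is a market shock, the $\varepsilon_i$ are i.i.d. firm shocks, and all components are independent. Suppose the probability of any entry is at most $\exp(-|t|^b)$ for some $b>1$ as $t\to-\infty$. With at least three firms, we construct a functional $R_3$ of the probabilities of at least one, two and three entrants such that

$$R_3=\begin{cases}\delta\log(4/3) & \text{under complete information (pure strategies),}\\ 0 & \text{under private information (symmetric equilibrium).}\end{cases}$$

Computing $R_3$ requires neither shock distribution, nor the number of potential entrants, nor any firm-specific covariate. The tail condition concerns an observable probability, so the shock distributions of a rival model need no separate restriction.

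Section 2 proves this formula and extends it in two directions. Nonlinear competitive effects are covered when both tails are thin. Firm fixed effects are covered when identities are observed and the shocks satisfy further tail conditions, which normal shocks do. The section also shows that two of the requirements cannot be dropped. With two firms, a game of each kind can generate exactly the same data. With a bounded covariate, this can happen for any number of firms.

Section 3 returns to the moments that Wei and Jiang feed to their net. We show that they do not identify the information structure, even in the original parametric design. Almost every private-information parameter has a complete-information twin with the same population moments and a positive competitive effect.

Our results add to the literature on learning what players know. Without unobserved heterogeneity or multiple equilibria, private information makes decisions conditionally independent (see de Paula and Tang, 2012). A market shock destroys this restriction. Grieco (2014) allows both public and private shocks with parametric distributions. Magnolfi and Roncoroni (2023) bound payoffs under weak assumptions on information, and Han et al. (2024) test orderings of information structures. Aguirregabiria and Mira (2019) allow finitely supported heterogeneity, but maintain private information and use an exclusion restriction. Kashaev and Salcedo (2019) discern solution concepts using player-specific covariates with full support, as in Tamer (2003). To our knowledge, no earlier result separates the two information structures from counts alone with both shock distributions unknown.

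Our argument is also related to deconvolution from order statistics, a problem posed for auctions by Athey and Haile (2002). Cho et al. (2024) identify that model from the joint law of two order statistics when errors are bounded on one side. Luo (2026) gives a tail-based argument for thin-tailed errors. Entry data reveal only the marginal laws of the order statistics, and each is displaced by an unknown competitive effect. These displacements are what we identify. Like other arguments that use extreme covariate values (Chamberlain, 1986), ours shows what the population distribution determines, and does not provide a practical test.

# 2 Learning the information structure from counts

We first describe the model. We then construct the functional, show where identification fails, and allow for firm fixed effects.

## 2.1 Model and data

There are $J\ge2$ potential entrants. A firm that stays out earns zero. If firm $i$ is one of $N$ entrants, it earns

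$$\pi_i=t+\xi+\varepsilon_i-c_N,\qquad c_1\le c_2\le\dots\le c_J. \tag{1}$$

The covariate $t$ is observed, and its coefficient is normalized to one. The market shock $\xi$ is known to the firms but not to the researcher, and may have any distribution. The firm shocks $\varepsilon_i$ are i.i.d. with a continuous distribution function $F$, and we write $\bar F=1-F$. The variables $t$, $\xi$ and $(\varepsilon_i)_i$ are mutually independent. The *linear* specification is $c_N=\delta N$.

Following Wei and Jiang, we index the information structure by $\eta$.

- If $\eta=0$, all shocks are common knowledge and firms play a pure-strategy Nash equilibrium, selected in any way.
- If $\eta=1$, each $\varepsilon_i$ is private and firms play the symmetric Bayesian Nash equilibrium, which is unique (Lemma 1).

When $c_N$ is constant there is no strategic interaction, and the two games coincide.

Unless stated otherwise, $t$ has support $\mathbb R$. The data then reveal

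$$P_j(t)=\Pr(N\ge j\mid t),\qquad j=1,\dots,J,\quad t\in\mathbb R .$$

We use two conditions on these observable functions.

**(T−)** For some $b>1$, $P_1(t)\le\exp(-|t|^b)$ for all sufficiently negative $t$.

**(T+)** For some $b>1$, $1-P_J(t)\le\exp(-t^b)$ for all sufficiently large $t$.

Both hold if each shock is normal or bounded. They fail for logistic shocks.

## 2.2 A functional that detects regret

Consider a very unprofitable market, where $j$ entrants require $j$ lucky draws. Under complete information, each draw must cover $c_j$. Under private information, each lucky firm expects to be alone, so its draw need only cover about $c_1$. We want to extract this difference in thresholds.

A Laplace transform turns the market shock into a factor common to all $j$. So define

$$\kappa_j(\lambda)=\frac1\lambda\log\int_{\mathbb R}e^{-\lambda t}P_j(t)\,dt,\qquad\lambda>0. \tag{2}$$

The chance of $j$ lucky draws is of order $\bar F^{\,j}$. As a result, for large $\lambda$ the unknown $F$ enters through a single function $\sigma$, evaluated at $\lambda/j$:

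$$\kappa_j(\lambda)=\omega(\lambda)+\sigma(\lambda/j)-(1-\eta)c_j+o(1). \tag{3}$$

Here $\omega$ does not depend on $j$. Both $\omega$ and $\sigma$ may diverge, but they cancel exactly in

$$R_j=\lim_{\lambda\to\infty}\left\{\int_{\lambda/2}^{\lambda}\big[\kappa_1(\nu)-\kappa_j(\nu)\big]\frac{d\nu}{\nu}-\int_{\lambda/j}^{\lambda}\big[\kappa_1(\nu)-\kappa_2(\nu)\big]\frac{d\nu}{\nu}\right\}. \tag{4}$$

**Proposition 1.** *In model (1), suppose $J\ge3$ and (T−) holds. For $3\le j\le J$, the limit (4) exists and*

$$R_j=(1-\eta)\big[(c_j-c_1)\log2-(c_2-c_1)\log j\big]. \tag{5}$$

*In the linear specification, $R_3=(1-\eta)\,\delta\log(4/3)$.* □

The proofs are in the appendix. Any model that fits the same data inherits (T−). So a linear complete-information game with $\delta>0$ that satisfies (T−) cannot be matched by any private-information game of the form (1), whatever its distributions and competitive effects. Nor can it be matched by a linear complete-information game with another $\delta$.

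The constant has a simple origin. By (3), a change in $F$ can imitate thresholds that grow like $\log j$. Linear thresholds rise twice as much from one entrant to three as from one to two. Logarithmic thresholds rise less, because $\log 3<2\log2$. The gap is $\log(4/3)$.

This also shows that (5) returns zero for $c_N=\delta\log N$, which is Berry's (1992) specification. Very profitable markets resolve that case. There the rare event is staying out, and a change in $F$ can imitate only the logarithm of the number of firms that stay out. With three or more firms, no nonconstant sequence has both logarithmic shapes.

**Proposition 2.** *In model (1), fix $J\ge3$ and suppose (T−) and (T+) hold. Then $P_1,\dots,P_J$ determine $(1-\eta)(c_j-c_1)$ for every $j$. In particular, $\eta$ is identified among models with $c_J>c_1$. Under complete information, all differences $c_j-c_1$ are identified.* □

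## 2.3 What cannot be learned

The next result shows that the third firm and the unbounded covariate are needed by any method, not only by ours.

**Proposition 3.** *Fix $\delta>0$.*

*(i) For $J=2$, there are a complete-information game and a private-information game, both with $c_N=\delta N$, that have the same $P_1$ and $P_2$ on $\mathbb R$. Conditions (T−) and (T+) hold, the firm shocks have bounded densities and full support, and the private-information game has no other equilibrium.*

*(ii) Let $J\ge2$ and $T>0$, and let $F$ be continuous with bounded support. Consider the linear complete-information game with parameters $(\delta,F)$ and the linear private-information game with parameters $\big(\frac{J+1}{J-1}\delta,\,F\big)$. For suitable uniform market shocks, they have the same $P_1,\dots,P_J$ on $[-T,T]$.* □

Part (i) uses a distribution for which the larger of two draws has the law of the smaller draw plus one. Rescaling this distribution has the same effect on the data as changing the competitive effect, once the market shock is adjusted. Observing identities does not help in either example. If firms enter in order of profitability under complete information, the outcome is exchangeable in both games, so its law is fixed by that of $N$.

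Smoothness can replace full support. If $\xi$ is known to contain an independent, nondegenerate normal component, then each $P_j$ is real analytic. Any open interval of $t$ then determines it.

## 2.4 Firm fixed effects

Now add an arbitrary constant $\alpha_i$ to firm $i$'s profit in (1), and suppose identities are observed. In place of (2), define

$$\kappa_j(\lambda)=\binom Jj^{-1}\sum_{|A|=j}\frac1\lambda\log\int_{\mathbb R}e^{-\lambda t}\Pr(\text{the set of entrants is }A\mid t)\,dt. \tag{6}$$

Averaging over sets makes the fixed effects contribute equally to every $\kappa_j$. Under private information we now allow any Bayesian Nash equilibrium. Its selection may depend on $(t,\xi)$ and on public randomization independent of the firm shocks.

**Proposition 4.** *Let $J\ge3$. Suppose: (i) $\mathbb Ee^{\lambda\xi}<\infty$ for all $\lambda>0$; (ii) $0<\bar F(y)\le\exp(-y^b)$ for some $b>1$ and all large $y$; (iii) for large $y$, $F$ has a positive hazard rate $r$, and $r(y+v)/r(y)\to1$ as $y\to\infty$, uniformly for $v$ in bounded sets. Then (5) holds in the model with fixed effects, with $\kappa_j$ defined by (6).* □

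Normal firm shocks satisfy (ii) and (iii). The proposition therefore covers Wei and Jiang's game, with or without an added normal market shock. One conditions on their second market characteristic and uses the first as $t$, provided its coefficient is nonzero.

# 3 Application: the moments used by NNE

Section 2 confirms that regret is a source of identification. We now ask whether the moments used by Wei and Jiang retain enough of it.

## 3.1 Model and moments

Their design has no market shock. Each market has independent standard normal characteristics $\boldsymbol x=(z,w)$. An entrant earns $a_i+\varepsilon_i-\delta N$, where

$$a_i=\beta z+\gamma_iw+\alpha_i$$

and the $\varepsilon_i$ are independent standard normal. Under complete information, firms enter in order of profitability. Under private information, the entry probabilities solve

$$p_i=\Phi\Big(a_i-\delta-\delta\sum_{l\ne i}p_l\Big). \tag{7}$$

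Write $\boldsymbol\theta=(\delta,\beta,\boldsymbol\gamma,\boldsymbol\alpha)$. For training, $\eta$ is a fair coin and $\boldsymbol\theta$ is uniform on $\Theta=[0,1]\times[-\frac12,\frac12]^{2J+1}$.

Let $\boldsymbol s\in\{0,1\}^J$ be the entry vector. The net receives the pooled means and covariances of $(s_i,N)$, their covariances with the regressors, and moments of the regressors alone. For $J=5$ there are 49 such inputs. Summing over the firms in a market shows that each input is a polynomial in sample moments of $\boldsymbol x$ and the sample average of

$$\boldsymbol g(\boldsymbol s,\boldsymbol x)=\Big(-\tfrac12N(N+1),\ Nz,\ w\boldsymbol s,\ \boldsymbol s\Big)\in\mathbb R^{2J+2}.$$

The population values of the inputs are thus functions of $\boldsymbol m_\eta(\boldsymbol\theta)=\mathbb E\,\boldsymbol g(\boldsymbol s,\boldsymbol x)$.

## 3.2 Complete-information twins

The vector $\boldsymbol g$ has a special role, because

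$$\boldsymbol\theta\cdot\boldsymbol g(\boldsymbol s,\boldsymbol x)+\boldsymbol s\cdot\boldsymbol\varepsilon \tag{8}$$

is a potential for the game (Monderer and Shapley, 1996). Entry in order of profitability maximizes it. For $\delta<\sqrt{2\pi}$, the private-information equilibrium maximizes its expectation over cutoff strategies, as in the team view of Bayesian potential games (Ui, 2009).

It follows that $\boldsymbol m_0$ is the gradient of an expected maximum. Such gradients are familiar from discrete choice and perturbed optimization (McFadden, 1981; Berthet et al., 2020), and they can match any interior moment vector. It remains to show that the matching parameter is a game of competition, and that it lies in $\Theta$ with positive probability.

**Proposition 5.** *In the design of Section 3.1, let $J\ge2$.*

*(i) If $0<\delta<\sqrt{2\pi}$ and $(\beta,\boldsymbol\gamma)\ne\boldsymbol0$, then (7) has a unique solution. There is a unique $\boldsymbol\theta'\in\mathbb R^{2J+2}$ with $\delta'>0$ and $\boldsymbol m_0(\boldsymbol\theta')=\boldsymbol m_1(\boldsymbol\theta)$.*

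*(ii) Under the training distribution, $\mathbb E\,\mathrm{Var}\big(\eta\mid\boldsymbol m_\eta(\boldsymbol\theta)\big)>0$.* □

Part (i) covers almost every $\boldsymbol\theta\in\Theta$, although the twin may lie outside $\Theta$. Part (ii) puts a floor under the error of the net. With $n$ markets, the inputs differ from their population values by $O(n^{-1/2})$ in root mean square. The trained net is independent of the $(\boldsymbol\theta,\eta)$ behind the real data. So if its Lipschitz constant is $o(\sqrt n)$, the triangle inequality shows that its mean squared error for $\eta$ is asymptotically at least the number in (ii). This is an instance of the problem of overlapping summary means in simulation-based model choice (Marin et al., 2014).

We have not computed the floor, and we do not claim that every complete-information game has a private-information twin. The proposition is therefore compatible with the mostly correct classification that Wei and Jiang report. It shows that this success does not amount to identification.

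# 4 Conclusion

Under thin tails and a full-support covariate, regret leaves a trace in entry counts that an independent market shock cannot hide, provided there are at least three firms. With two firms, the trace can disappear entirely. It lies in how the probabilities of one, two and three entrants vary with the covariate. The pooled means and covariances used by Wei and Jiang are not enough to identify the information structure.

Three questions remain open. First, our argument does not cover shocks with exponential tails on both sides, such as the logistic. Second, we have not treated mixed strategies under complete information, which also create regret. Third, we give no estimator. Frequencies of each count within bins of the covariate determine the functions $P_j$ as the bins are refined, so they are natural inputs for NNE. How many markets such a net would need is unknown.

# A Appendix

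## A.1 Two lemmas

Let $\varepsilon_{(j)}$ be the $j$-th largest firm shock. Let $C(p)=\mathbb E\,c_{1+B}$, where $B$ is binomial with parameters $J-1$ and $p$. The first lemma puts both games in one form. Its first part is the standard uniqueness of the number of entrants (Berry, 1992).

**Lemma 1.** *If $\eta=0$, then*

$$P_j(t)=\Pr\big(t+\xi+\varepsilon_{(j)}\ge c_j\big). \tag{9}$$

*If $\eta=1$, the symmetric equilibrium exists and is unique. Equation (9) then holds with each $c_j$ replaced by $0$ and each $\varepsilon_i$ replaced by $\tilde\varepsilon_i=\varepsilon_i-C(\bar F(\varepsilon_i))$, which is a continuous, strictly increasing function of $\varepsilon_i$.*

*Proof.* Write $u=t+\xi$. Ties have probability zero and are ignored.

Let $\eta=0$. Entry in order of profitability gives an equilibrium. Take any pure-strategy equilibrium. If $N\ge j$, at least $j$ firms have $u+\varepsilon_i\ge c_N\ge c_j$. If $N<j$, every firm that stays out has $u+\varepsilon_i\le c_{N+1}\le c_j$, so fewer than $j$ firms exceed $c_j$. This proves (9).

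Let $\eta=1$. If each rival enters with probability $p$, firm $i$ enters when $u+\varepsilon_i\ge C(p)$. A symmetric equilibrium is therefore a cutoff $e$ with $u+e-C(\bar F(e))=0$. Since $C$ is continuous, bounded and nondecreasing, $e\mapsto e-C(\bar F(e))$ is an increasing homeomorphism of $\mathbb R$. So the cutoff exists and is unique, and firm $i$ enters exactly when $u+\tilde\varepsilon_i\ge0$. □

The second lemma is a form of Laplace's method that needs no smoothness.

**Lemma 2.** *Suppose $\bar F(y)\le\exp(-y^b)$ for some $b>1$ and all large $y$. Define*

$$\sigma(\nu)=\frac1\nu\log\sup_y e^{\nu y}\bar F(y),\qquad I_j(\lambda)=\int_{\mathbb R}e^{\lambda y}\bar F(y)^j\,dy .$$

*Then $\sigma$ is continuous on $(0,\infty)$, and $\lambda^{-1}\log I_j(\lambda)=\sigma(\lambda/j)+o(1)$ as $\lambda\to\infty$, for every $j\ge1$.*

*Proof.* The function $\nu\sigma(\nu)$ is finite and convex on $(0,\infty)$, hence continuous. Put

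$$S=\sup_ye^{\lambda y}\bar F(y)^j=e^{\lambda\sigma(\lambda/j)}.$$

For each $y$, monotonicity of $\bar F$ gives $I_j(\lambda)\ge\bar F(y)^j\int_{-\infty}^ye^{\lambda v}dv$. Thus $I_j(\lambda)\ge S/\lambda$.

For the upper bound, fix $y_0$ with $\bar F(y_0)\ge1/2$, so that $e^{\lambda y_0}\le2^jS$. Let $y_1=(2\lambda)^{1/(b-1)}$. For large $\lambda$ we have $y_1>|y_0|$, and $\bar F(y)\le e^{-2\lambda y}$ for all $y\ge y_1$. The integrals over $(-\infty,y_0)$ and $(y_1,\infty)$ are then each at most $e^{\lambda y_0}/\lambda$. Hence

$$I_j(\lambda)\le\big(y_1-y_0+2^{j+1}/\lambda\big)S .$$

The two bounds give $\log I_j(\lambda)=\log S+O(\log\lambda)$. □

## A.2 Proofs

*Proof of **Proposition 1**.* By Lemma 1, a private-information game has the same $P_j$ as a complete-information game with all $c_j=0$. It suffices to treat $\eta=0$.

Choose $v$ with $\Pr(\xi-c_1\ge-v)\ge1/2$. By (9) and independence, $\bar F(y)\le2P_1(v-y)$. So (T−) gives the hypothesis of Lemma 2, with a slightly smaller exponent that still exceeds one.

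By (9) and Tonelli's theorem,

$$\int e^{-\lambda t}P_j(t)\,dt=e^{-\lambda c_j}\;\mathbb Ee^{\lambda\xi}\int e^{\lambda y}\Pr(\varepsilon_{(j)}>y)\,dy .$$

The left side is finite by (T−), so $\mathbb Ee^{\lambda\xi}$ is finite. Moreover,

$$\bar F(y)^j\le\Pr(\varepsilon_{(j)}>y)\le\binom Jj\bar F(y)^j .$$

Lemma 2 now yields (3) with $\omega(\lambda)=\lambda^{-1}\log\mathbb Ee^{\lambda\xi}$. Therefore

$$\kappa_1(\nu)-\kappa_j(\nu)=\sigma(\nu)-\sigma(\nu/j)+c_j-c_1+o(1).$$

Let $\Sigma$ be an antiderivative of $\sigma(\nu)/\nu$. In each of the two integrals in (4), the terms in $\sigma$ contribute

$$\Sigma(\lambda)-\Sigma(\lambda/2)-\Sigma(\lambda/j)+\Sigma\big(\lambda/(2j)\big),$$

so they cancel. Under $d\nu/\nu$, the two intervals have masses $\log2$ and $\log j$. The $o(1)$ terms thus vanish in the limit, and the constants give (5). □

*Proof of **Proposition 2**.* Take two models with the same $P_j$. Put $d_j=(1-\eta)(c_j-c_1)$ for the first, and define $d_j'$ likewise for the second. By Lemma 1, after shifting the market shocks, both have the form (9) with thresholds $d_j$ and $d'_j$. Let $\Delta_j=d_j-d_j'$, so $\Delta_1=0$. Proposition 1 gives $\Delta_j\log2=\Delta_2\log j$. Hence, for some constant $A$,

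$$\Delta_j=A\log j,\qquad j=1,\dots,J .$$

Next define $P_j^*(t)=1-P_{J+1-j}(-t)$. The $j$-th largest of the $-\varepsilon_i$ is $-\varepsilon_{(J+1-j)}$. So $P_j^*$ has the form (9), with both shocks negated and with the nondecreasing thresholds $-d_{J+1-j}$. The same holds for the second model. Condition (T+) for $P$ is condition (T−) for $P^*$. Proposition 1 then gives, for some constant $A^*$,

$$\Delta_J-\Delta_{J+1-j}=A^*\log j,\qquad j=1,\dots,J .$$

Setting $j=J$ shows that $A^*=A$. Setting $j=2$ gives $A\log\frac J{J-1}=A\log2$. Since $J\ge3$, this forces $A=0$. □

*Proof of **Proposition 3**.* Part (i). Let $h(x)=\sqrt{x(2-x)}$. This is an increasing homeomorphism of $[0,1]$ with $h(x)>x$ on $(0,1)$. Let $H$ be linear on $[0,1]$ with $H(0)=1/2$ and $H(1)=h(1/2)$. Extend it to $\mathbb R$ by

$$H(y+1)=h(H(y)).$$

Then $H$ is continuous and strictly increasing. The inequalities $1-h(x)\le(1-x)^2$ and $x\le h(x)^2$ show that $1-H(k)$ and $H(-k)$ are at most $2^{-2^k}$ for integers $k\ge0$. So $H$ is a distribution function with doubly exponential tails.

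Its density satisfies $H'(y+1)=h'(H(y))H'(y)$ off the integers. Since $h'<1$ near one and $h'>1$ near zero, $D=\sup H'$ is finite.

Let $Z_1,Z_2$ be independent draws from $H$. Then

$$\Pr(\max_iZ_i\le y+1)=H(y+1)^2=1-(1-H(y))^2=\Pr(\min_iZ_i\le y).$$

So the maximum has the law of the minimum plus one. Let $Y,Y'$ be independent copies of the minimum, independent of the $Z_i$, and put $\ell=2\delta D$.

In the complete-information game, take $\varepsilon_i=\ell Z_i$ and $\xi=(\ell+\delta)Y'$. For $j=1,2$, the variable $\xi+\varepsilon_{(j)}-\delta j$ has the law of

$$(\ell+\delta)Y'+\ell Y-2\delta+(2-j)(\ell+\delta). \tag{10}$$

In the private-information game, take

$$\varepsilon_i=(\ell+\delta)Z_i+\delta\big(2-H(Z_i)\big),\qquad\xi=\ell Y-2\delta .$$

As a function of $Z_i$, the shock $\varepsilon_i$ has slope at least $\delta(1+D)$. Thus $F(\varepsilon_i)=H(Z_i)$, and the density of $\varepsilon_i$ is at most $D/(\delta(1+D))<1/\delta$. The best-reply map on entry probabilities is therefore a contraction, and the equilibrium is unique.

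Here $C(p)=\delta(1+p)$, so $\tilde\varepsilon_i=(\ell+\delta)Z_i$. Hence $\xi+\tilde\varepsilon_{(j)}$ also has the law of (10), and Lemma 1 shows that the two games have the same $P_j$. The tails of (10) are doubly exponential, which gives (T−) and (T+).

Part (ii). Let $U$ be uniform on $[-B,B]$. If $X$ is independent of $U$ and $|X|\le B-T$, then

$$\Pr(t+U+X\ge0)=\frac{B+t+\mathbb EX}{2B}\qquad\text{for }|t|\le T. \tag{11}$$

Put $\delta'=\delta(J+1)/(J-1)$. Use the market shock $U$ in the complete-information game and $U+\delta'$ in the private-information game. In the latter, $C(p)=\delta'(1+(J-1)p)$. Since $\mathbb E\bar F(\varepsilon_{(j)})=j/(J+1)$,

$$\mathbb E\big[\delta'+\tilde\varepsilon_{(j)}\big]=\mathbb E\varepsilon_{(j)}-\delta'\frac{(J-1)j}{J+1}=\mathbb E\big[\varepsilon_{(j)}-\delta j\big].$$

The variables in brackets are bounded. For large $B$, Lemma 1 and (11) give the claim. □

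*Proof of **Proposition 4**.* Fix a set $A$ of $j$ firms and let $\bar\alpha$ be their average fixed effect. Put $c=c_j$ if $\eta=0$ and $c=c_1$ if $\eta=1$. Define

$$y=c-\bar\alpha-t-\xi,\qquad y_i=y+\bar\alpha-\alpha_i,\qquad G(y)=\prod_{i\in A}\bar F(y_i).$$

Let $q$ be the probability, given $(t,\xi)$, that the set of entrants is $A$. Fix $\rho>0$. We first show that for all large $y$, whatever the selection rule,

$$\tfrac12G(y+\rho)\le q\le G(y). \tag{12}$$

Let $\eta=0$. If the entrants are $A$, each member has $\varepsilon_i\ge y_i$, which gives the upper bound. Suppose conversely that $\varepsilon_i>y_i$ for all $i\in A$ and $\varepsilon_i<y_i$ for all other firms. As in Lemma 1, every equilibrium has $N\ge j$. Each entrant must then cover $c_j$, so the entrants are exactly $A$. This event has probability $G(y)\prod_{i\notin A}F(y_i)$, and the product tends to one as $y\to\infty$.

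Let $\eta=1$. In any equilibrium, firms enter independently. Each expects a competitive cost of at least $c_1$, so its entry probability satisfies $p_i\le\bar F(y_i)\to0$. Its expected cost is at most $c_1+(c_J-c_1)\sum_lp_l$, which is below $c_1+\rho$ for large $y$. Hence $p_i\ge\bar F(y_i+\rho)$, and (12) follows.

Because $\sum_{i\in A}(y_i-y)=0$, condition (iii) gives

$$\log G(y)-j\log\bar F(y)=-\sum_{i\in A}\int_y^{y_i}r(v)\,dv=o(r(y)).$$

It also gives $\log\bar F(y\mp\rho)-\log\bar F(y)=\pm\rho\,r(y)(1+o(1))$. So $G(y)$ lies between $\bar F(y+\rho)^j$ and $\bar F(y-\rho)^j$ for large $y$. By (12), there is a $y_*$ such that

$$\tfrac12\bar F(y+2\rho)^j\le q\le\bar F(y-\rho)^j\qquad\text{for }y\ge y_* .$$

For fixed $\xi$, we have $\int e^{-\lambda t}q\,dt=e^{\lambda(\xi+\bar\alpha-c)}\int e^{\lambda y}q\,dy$. The range $y<y_*$ contributes at most $e^{\lambda y_*}/\lambda$ to the last integral, and to the corresponding integrals of the two bounds. Since $\bar F$ is positive everywhere, $I_j(\lambda)$ grows faster than every exponential. So for large $\lambda$, uniformly in $\xi$,

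$$\tfrac14e^{-2\rho\lambda}I_j(\lambda)\le\int e^{\lambda y}q\,dy\le2e^{\rho\lambda}I_j(\lambda).$$

Take expectations over $\xi$ and apply Lemma 2. As $\rho$ is arbitrary, the term for $A$ in (6) equals

$$\lambda^{-1}\log\mathbb Ee^{\lambda\xi}+\bar\alpha-c+\sigma(\lambda/j)+o(1).$$

The average of $\bar\alpha$ over sets of size $j$ is $J^{-1}\sum_i\alpha_i$ for every $j$. Thus (3) holds, and the cancellation in the proof of Proposition 1 gives (5). □

*Proof of **Proposition 5**.* We proceed in five steps.

*Step 1: the complete-information map.* For any $\boldsymbol\theta\in\mathbb R^{2J+2}$, let $\boldsymbol s_{\boldsymbol\theta}$ be the almost surely unique maximizer of (8), and let $W(\boldsymbol\theta)$ be the expected maximum. Then $W$ is convex and differentiable, with gradient $\mathbb E\boldsymbol g(\boldsymbol s_{\boldsymbol\theta},\boldsymbol x)$.

Among profiles with $N$ entrants, (8) is maximized by the $N$ firms with the highest $a_i+\varepsilon_i$. Adding the $N$-th of them raises (8) by its profit with $N$ entrants. For $\delta\ge0$ these increments decrease, so $\boldsymbol s_{\boldsymbol\theta}$ is entry in order of profitability. We may therefore write $\boldsymbol m_0=\nabla W$ on all of $\mathbb R^{2J+2}$.

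The map $\boldsymbol m_0$ is Lipschitz. Indeed, if $\boldsymbol s_{\boldsymbol\theta}\ne\boldsymbol s_{\boldsymbol\theta'}$, then for some $\boldsymbol s\ne\boldsymbol s'$ the normal variable $(\boldsymbol s-\boldsymbol s')\cdot\boldsymbol\varepsilon$ lies in a given interval of length $O(|\boldsymbol\theta-\boldsymbol\theta'|(1+|\boldsymbol x|))$.

The map is also injective. Adding the two optimality inequalities gives

$$(\boldsymbol\theta-\boldsymbol\theta')\cdot\big[\boldsymbol g(\boldsymbol s_{\boldsymbol\theta},\boldsymbol x)-\boldsymbol g(\boldsymbol s_{\boldsymbol\theta'},\boldsymbol x)\big]\ge0,$$

strictly when the maximizers differ. Equal moments thus imply $\boldsymbol s_{\boldsymbol\theta}=\boldsymbol s_{\boldsymbol\theta'}$ almost surely. Given $\boldsymbol x$ and $k\in\{0,1\}$, there is positive probability that the rivals' shocks are so extreme that exactly $k$ rivals enter under both parameters, whatever $\varepsilon_i$ is. Firm $i$ then enters when $\varepsilon_i>\delta(k+1)-a_i$. These cutoffs must agree for both $k$, all $i$ and almost all $\boldsymbol x$, so $\boldsymbol\theta=\boldsymbol\theta'$. By invariance of domain, $\boldsymbol m_0$ is a homeomorphism onto an open set.

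*Step 2: the private-information equilibrium.* Suppose firms use cutoffs in their own shocks, with entry probabilities $\boldsymbol p$. With $\phi$ the standard normal density, the expectation of (8) given $\boldsymbol x$ is

$$\Psi(\boldsymbol p)=\sum_i\big[(a_i-\delta)p_i+\phi(\Phi^{-1}(p_i))\big]-\delta\sum_{i<l}p_ip_l .$$

Its first-order conditions are (7). Its Hessian is $-\boldsymbol M$, where

$$\boldsymbol M=\operatorname{diag}\Big(\frac1{\phi(\Phi^{-1}(p_i))}-\delta\Big)+\delta\boldsymbol 1\boldsymbol 1^{\top}\succeq(\sqrt{2\pi}-\delta)\boldsymbol I .$$

The derivative in $p_i$ tends to $+\infty$ at zero and to $-\infty$ at one. So for $0\le\delta<\sqrt{2\pi}$, (7) has a unique solution. It maximizes $\Psi$ and is smooth in $(\boldsymbol\theta,\boldsymbol x)$.

We will use the following observation twice.

(∗) If $(\beta,\boldsymbol\gamma)\ne\boldsymbol0$, the functions $\sum_{l\ne i}p_l$, $i=1,\dots,J$, are not all affine in $\boldsymbol x$.

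Otherwise, being bounded, they would be constant. Every $p_i$ would then be constant, and by (7) so would every $a_i$.

*Step 3: existence of the twin.* Let $\boldsymbol s^1$ be the private-information outcome and $\boldsymbol m=\boldsymbol m_1(\boldsymbol\theta)$. By Jensen's inequality, for any $\boldsymbol v\in\mathbb R^{2J+2}$,

$$W(\boldsymbol v)-\boldsymbol v\cdot\boldsymbol m\ge\mathbb E\Big[\max_{\boldsymbol s}\boldsymbol v\cdot\boldsymbol g(\boldsymbol s,\boldsymbol x)-\boldsymbol v\cdot\boldsymbol g(\boldsymbol s^1,\boldsymbol x)\Big].$$

The right side is continuous and positively homogeneous in $\boldsymbol v$. It is positive for $\boldsymbol v\ne\boldsymbol0$, because $\boldsymbol s^1$ has full support given $\boldsymbol x$, and $\boldsymbol v\cdot\boldsymbol g(\cdot,\boldsymbol x)$ is nonconstant with positive probability. So the left side is coercive and has a minimizer $\boldsymbol\theta'$. It satisfies $\boldsymbol m_0(\boldsymbol\theta')=\boldsymbol m$ and is unique by Step 1.

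Minimizing instead over vectors with first coordinate zero gives a parameter $\boldsymbol\theta^\circ$ with $\delta^\circ=0$. It matches all coordinates of $\boldsymbol m$ except possibly the first.

*Step 4: the sign of $\delta'$.* Write $\boldsymbol s'=\boldsymbol s_{\boldsymbol\theta'}$ and $\boldsymbol s^\circ=\boldsymbol s_{\boldsymbol\theta^\circ}$. For a random profile $\boldsymbol s$, put $Q(\boldsymbol s)=\mathbb E[N(N+1)/2]$ and $V(\boldsymbol s)=\mathbb E[\boldsymbol s\cdot\boldsymbol\varepsilon]$. The profiles $\boldsymbol s^1,\boldsymbol s',\boldsymbol s^\circ$ share their last $2J+1$ moments, and $Q(\boldsymbol s')=Q(\boldsymbol s^1)$.

Since $\boldsymbol s^\circ$ uniquely maximizes (8) at $\boldsymbol\theta^\circ$, any profile that shares those moments and differs from it with positive probability has a strictly smaller $V$. The profile $\boldsymbol s^1$ does differ from it. Otherwise each $\Phi^{-1}(p_i)$ would be affine, and (7) with $\delta>0$ would contradict (∗).

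The profile $\boldsymbol s^\circ$ uses cutoffs in own shocks, so Step 2 gives

$$\delta\,[Q(\boldsymbol s^\circ)-Q(\boldsymbol s^1)]\ge V(\boldsymbol s^\circ)-V(\boldsymbol s^1)>0 .$$

Hence $Q(\boldsymbol s^\circ)>Q(\boldsymbol s')$, and $\boldsymbol s'$ also differs from $\boldsymbol s^\circ$. Optimality of $\boldsymbol s'$ at $\boldsymbol\theta'$ gives

$$\delta'\,[Q(\boldsymbol s^\circ)-Q(\boldsymbol s')]\ge V(\boldsymbol s^\circ)-V(\boldsymbol s')>0 .$$

So $\delta'>0$, which proves (i).

*Step 5: overlap of positive measure.* Let $\boldsymbol U$ be the matrix whose $i$-th row is

$$\Big(-1-\sum_{l\ne i}p_l,\ z,\ w\boldsymbol e_i,\ \boldsymbol e_i\Big),$$

where $\boldsymbol e_i$ is the $i$-th unit vector. This row is the derivative of $\mathbb E(\boldsymbol g\mid\boldsymbol x)$ in $p_i$. Differentiating (7) gives $\boldsymbol M\,d\boldsymbol p=\boldsymbol U\,d\boldsymbol\theta$. By dominated convergence, $\boldsymbol m_1$ is continuously differentiable with Jacobian $\mathbb E[\boldsymbol U^{\top}\boldsymbol M^{-1}\boldsymbol U]$.

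This Jacobian is nonsingular when $(\beta,\boldsymbol\gamma)\ne\boldsymbol0$. For if $\boldsymbol U\boldsymbol v=\boldsymbol0$ for all $\boldsymbol x$, then (∗) forces the first coordinate of $\boldsymbol v$ to vanish, and the others then vanish too.

Choose $\boldsymbol\theta^*$ with $\delta^*=0$, $\beta^*\ne0$, and all coordinates in $(-\frac12,\frac12)$. The two games coincide there. Since $\boldsymbol m_1$ and $\boldsymbol m_0^{-1}$ are continuous, every $\boldsymbol\theta$ with $\delta>0$ close to $\boldsymbol\theta^*$ has its twin close to $\boldsymbol\theta^*$. By Step 4, that twin is in $\Theta$. So there is an open ball $O\subset\Theta$ such that $\boldsymbol m_1(O)$ is open and contained in $\boldsymbol m_0(\Theta)$.

Suppose (ii) fails. Then there is a Borel set $E$ with $\boldsymbol m_1(\boldsymbol\theta)\in E$ and $\boldsymbol m_0(\boldsymbol\theta)\notin E$ for almost every $\boldsymbol\theta\in\Theta$. The set $\boldsymbol m_1(O)\setminus E$ is the image of a null set under a continuously differentiable map. The set $\boldsymbol m_1(O)\cap E$ lies in the image of a null set under the Lipschitz map $\boldsymbol m_0$. Both are therefore null, although their union is open and nonempty. This contradiction proves (ii). □
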